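# The Best Regularizer for PhaseMax: Optimal Phase Transition and a Critical Anchor Quality

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized PhaseMax recovers a structured signal $\mathbf x_0\in\mathbb R^n$ from $m$ Gaussian magnitude measurements by minimizing a convex objective, built from an anchor and a regularizer, over the polytope $|\mathbf{Ax}|\le|\mathbf{Ax}_0|$. Existing analyses take the objective as given. We ask which objective is best, and whether structure always helps. For a signal with i.i.d. entries and an anchor obtained through any memoryless channel, we find the exact optimal phase transition over **all** convex objectives and construct a separable objective that attains it. We then determine exactly when regularization is useless. For Bernoulli–Gaussian signals there is a critical anchor quality, given by a scalar equation, below which no convex regularizer improves on plain PhaseMax with a denoised anchor. Finally, for $k$-sparse signals and anchor correlation $\rho\ge\sqrt{k/n}$, we reduce the known sample bound from order $\rho^{-7}k\log(n/k)$ to order $\rho^{-3}k\log(e\rho^2n/k)$, and show that in general no convex objective improves this order.

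## 1 Introduction

Phase retrieval is the problem of reconstructing a vector from the magnitudes of linear measurements. PhaseMax [2, 3] replaces each magnitude equation by an inequality and maximizes the correlation with an initial guess, called the anchor. The result is a linear program in the original $n$ variables.

To exploit structure in the signal, Salehi, Abbasi and Hassibi [1] studied *regularized PhaseMax*,

$$\min_{\mathbf x}\ -\mathbf x_{\rm init}^{\mathsf T}\mathbf x+\lambda f(\mathbf x)\quad\text{subject to}\quad|\mathbf{Ax}|\le|\mathbf{Ax}_0|,\tag{1}$$

and computed its phase transition for a given anchor and a given homogeneous regularizer $f$.

The two terms in (1) compete. The origin is always feasible, the regularizer pulls the solution toward it, and only the anchor pushes back. With linear measurements there is no such conflict, and $\ell_1$ regularization helps at every sparsity level. For PhaseMax it is unclear whether a weak anchor leaves room for any regularization, or whether some other convex function would avoid the conflict. We settle both points by optimizing over the entire objective.

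### 1.1 Summary of contributions

- We compute the smallest ratio $\alpha^\star=m/n$ at which any convex objective can succeed (Theorem 1). Above $\alpha^\star$, a separable objective recovers the signal exactly. Below it, every convex objective fails even at approximate recovery, with probability tending to one.
- We give a necessary and sufficient condition for regularization to lower the phase transition (Theorem 2). It never does for continuous posteriors, and it always does for finite alphabets. For Bernoulli–Gaussian signals it does exactly when the anchor exceeds a critical quality (Corollary 1).
- For sparse signals we give the optimal objective explicitly (Proposition 1) and find the order of the optimal sample complexity (Theorem 3). The gain over optimally tuned $\ell_1$ regularization with the raw anchor can be a power of $n/k$ (Corollary 2).

### 1.2 Prior work

The phase transition of plain PhaseMax is due to Dhifallah, Thrampoulidis and Lu [4]. Their reduction to the Convex Gaussian Min-Max Theorem (CGMT) [5] is used in [1], and we use it too. Hand and Voroninski [6] proved that (1) with the $\ell_1$ norm succeeds from $C\rho^{-7}k\log(n/k)$ measurements. Theorem 3 gives the sharp dependence on $\rho$ for their program, with the same range of $\lambda$.

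The closest results on optimal penalties concern linear regression. Celentano and Montanari [7] lower-bound the error of permutation-invariant convex penalties under a width condition. Celentano [8] shows, using optimal transport, that such penalties behave like separable ones. The monotone couplings of Section 2.2 follow this point of view. Tan, Yang and Rush [9] treat separable penalties with rotationally invariant designs, and Flinth [10] finds optimal weights within the weighted $\ell_1$ family.

Our converse concerns phaseless measurements, assumes no symmetry, separability or width condition, and is matched exactly. We know of no earlier determination of the optimal objective for PhaseMax.

## 2 Preliminaries

### 2.1 Problem setup

Let $X$ be a real random variable with $\mathbb EX^2=1$, and let $U$ be an observation of $X$ with values in a standard Borel space. The pairs $(x_{0,j},u_j)$, $j\le n$, are independent copies of $(X,U)$. Thus $\mathbf u$ is the raw anchor, or any other entrywise side information. The matrix $\mathbf A\in\mathbb R^{m\times n}$ has i.i.d. $\mathcal N(0,1)$ entries and is independent of $(\mathbf x_0,\mathbf u)$.

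We let $m/n\to\alpha\in(0,\infty)$, and "with high probability" means with probability tending to one. Put

$$M=\mathbb E[X\mid U],\qquad\rho^2=\mathbb EM^2,$$

and assume $0<\rho<1$. The denoised anchor $(M(u_j))_{j\le n}$ has limiting correlation $\rho$ with $\mathbf x_0$.

We consider all programs

$$\min_{\mathbf x}\ L(\mathbf x;\mathbf u)\quad\text{subject to}\quad|\mathbf{Ax}|\le\mathbf y:=|\mathbf{Ax}_0|,\tag{2}$$

where $L$ is *admissible*: Borel, with values in $(-\infty,\infty]$, and convex and lower semicontinuous in $\mathbf x$. It may depend on $n$ and on the law of $(X,U)$.

### 2.2 Two convex cones

Let $H\sim\mathcal N(0,1)$ be independent of $(X,U)$. Denote its density by $\varphi$ and its tail function by $Q$, and set

$$G(t)=\mathbb E(H-t)_+=\varphi(t)-tQ(t).$$

Let $\mathcal H$ be the Hilbert space of square-integrable functions of $(X,U,H)$. Let $(X',H')$ be a conditionally independent copy of $(X,H)$ given $U$, and for $Y\in\mathcal H$ write $Y'=Y(X',U,H')$.

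**Definition 1.** *The cone $\mathcal K$ and its polar cone $\mathcal T$ are*

$$\mathcal K=\{Y\in\mathcal H:(Y-Y')(X-X')\ge0\text{ a.s.}\},\qquad\mathcal T=\{\Delta\in\mathcal H:\langle Y,\Delta\rangle\le0\ \ \forall\,Y\in\mathcal K\}.$$

The next lemma interprets the elements of $\mathcal K$ as subgradients and gives a test for membership in $\mathcal T$.

**Lemma 1.** *(i) $\mathcal K$ is a closed convex cone. For each $Y\in\mathcal K$ there is an admissible scalar function $\ell(x;u)$ with $Y\in\partial\ell(X;U)$ almost surely.*

*(ii) $\Delta\in\mathcal T$ if and only if, almost surely, $\mathbb E[\Delta\mid U]=0$ and*

$$\mathbb E\big[\Delta\mathbf 1_{X>t}+\Delta_+\mathbf 1_{X=t}\mid U\big]\le0\quad\text{for all }t\in\mathbb R.\tag{3}$$

To each $\Delta\in\mathcal H$ we attach the numbers

$$a=-\langle X,\Delta\rangle,\qquad r=\|\Delta+aX\|,\qquad b=\langle H,\Delta\rangle,$$

and the polar angle $\theta\in[0,\pi]$ of the point $(a,r)$. For independent standard normals $Z_1,Z_2$, define $\psi\ge0$ by

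$$\psi(a,r)^2=\mathbb E(rZ_1-a|Z_2|)_+^2=\frac{(a^2+r^2)\theta-ar}{\pi}.\tag{4}$$

This is the local form of the function $\mathbf{c_d}$ of [1, 4].

We will use three simple facts. By (3), $M-X\in\mathcal T$. Since $X\in\mathcal K$, we have $a\ge0$ on $\mathcal T$. Since $\langle M,X\rangle>0$, every nonzero $\Delta$ with $\mathbb E[\Delta\mid U]=0$ has $r>0$.

## 3 Main Results

Section 3.1 gives the optimal phase transition, Section 3.2 compares it with that of plain PhaseMax, and Section 3.3 treats sparse signals. The proofs are in Section 5.

### 3.1 Optimal phase transition

Define

$$\alpha^\star=\sup_{\Delta\in\mathcal T\setminus\{0\}}\frac{b_+^2}{\psi(a,r)^2},\tag{5}$$

and let $\Delta_\kappa$ be the projection of $H-\kappa X$ onto $\mathcal T$.

**Theorem 1** (Optimal phase transition). *There is a unique $\kappa>0$ such that $\kappa\,\theta(\Delta_\kappa)=r(\Delta_\kappa)$. For this $\kappa$,*

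$$\alpha^\star=\pi\,b(\Delta_\kappa)/\theta(\Delta_\kappa).$$

1. *Let $\ell$ be the function that Lemma 1 associates with $H-\kappa X-\Delta_\kappa\in\mathcal K$. If $\alpha>\alpha^\star$, then with high probability $\mathbf x_0$ is the unique solution of (2) for $L(\mathbf x;\mathbf u)=\sum_j\ell(x_j;u_j)$.*

2. *If $\alpha<\alpha^\star$, there is $\epsilon>0$ such that the solution set $\mathcal S_L$ of (2) satisfies*
$$\sup_{L\ \rm admissible}\ \mathbb P\Big\{\mathcal S_L\ne\emptyset\ \text{ and }\ \min_\pm\|\mathbf x\pm\mathbf x_0\|\le\epsilon\sqrt n\ \text{ for all }\mathbf x\in\mathcal S_L\Big\}\longrightarrow0.$$

**[Why one cone controls every objective]** Given $\mathbf u$, the objective cannot distinguish $\mathbf x_0$ from another sample of the posterior. Lemma 6 turns this into a dimension-free statement: certain averages of posterior samples lie within distance $O(1)$ of the sublevel set through $\mathbf x_0$, whatever the objective. The directions from $\mathbf x_0$ to these averages generate $\mathcal T$.

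### 3.2 When regularization helps

Define $\theta_0\in(0,\pi/2)$ and $\kappa_0>0$ by

$$\theta_0\cot\theta_0=1-\rho^2,\qquad\kappa_0^{-2}=\theta_0^2-\rho^2(1-\rho^2)=\frac{\theta_0^2}{\sin^2\theta_0}-\theta_0\cot\theta_0.\tag{6}$$

Plain PhaseMax with the denoised anchor has its phase transition at $\alpha=\pi/\theta_0$ [4, Theorem 3].

**Theorem 2** (Optimality of plain PhaseMax). *We have $\alpha^\star\le\pi/\theta_0$. Equality holds if and only if, almost surely, every atom $t$ of the conditional law of $X$ given $U$ satisfies*

$$\mathbb P(X=t\mid U)\;G\big(\kappa_0(t-M)\big)\le\kappa_0\,\mathbb E\big[(X-M)\mathbf 1_{X>t}\mid U\big].\tag{7}$$

**Example 1:** If the posterior has no atoms, the condition is vacuous. No convex regularizer lowers the phase transition, however compressible or multimodal the signal is.

**Example 2:** Condition (7) fails at an atom that is an endpoint of a nondegenerate posterior. At an upper endpoint its right side vanishes. At a lower endpoint it reads $G(-z)\le z$ with $z=\kappa_0(M-t)$, which is false. Hence regularization strictly helps for every finite alphabet, at every anchor quality.

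The atom of a signed sparse signal lies in the interior of the support. There both outcomes occur.

### 3.3 Sparse recovery

Write $s=\mathbb P(X\ne0)$ and $x_\pm=\max(\pm x,0)$, and set

$$p_0=\mathbb P(X=0\mid U),\qquad p_\pm=\mathbb P(\pm X>0\mid U),\qquad\mu_\pm=\mathbb E[X_\pm\mid U].$$

#### 3.3.1 The optimal objective and the critical anchor

**Proposition 1.** *Suppose that almost surely $p_0,p_\pm>0$ and $0$ is the only atom of the posterior. For $\kappa>0$, let $t_\pm=t_\pm(U)$ solve*

$$p_0\,G(t_\pm)=p_\pm t_\pm+\kappa\mu_\pm.\tag{8}$$

*Whenever $t_++t_-\le0$, reset $t_\pm=\mp\kappa M$. Then $\Delta_\kappa=H-\kappa X-Y$, where $Y=\pm t_\pm$ on $\{\pm X>0\}$, and $Y$ is $H$ clipped to $[-t_-,t_+]$ on $\{X=0\}$. At the value of $\kappa$ in Theorem 1, the objective*

$$\ell(x;u)=-\frac{t_-(u)-t_+(u)}2\,x+\frac{t_+(u)+t_-(u)}2\,|x|$$

*attains $\alpha^\star$.*

The best convex program is therefore a linear program of the form (1). Its anchor is a nonlinear function of $\mathbf u$, and its regularizer is a weighted $\ell_1$ norm whose weights may vanish.

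Now consider the Bernoulli–Gaussian model with a noisy anchor,

$$X\sim(1-s)\delta_0+s\,\mathcal N(0,1/s),\qquad U=\sqrt\gamma\,X+\mathcal N(0,1).\tag{9}$$

**Corollary 1** (Critical anchor quality). *In model (9), plain PhaseMax with the denoised anchor attains $\alpha^\star$ if and only if*

$$\kappa_0\,s^{3/2}\ge(1-s)(s+\gamma).\tag{10}$$

*For every $s\in(0,1)$, this is equivalent to $\gamma\le\gamma_c(s)$ for some $\gamma_c(s)\in(0,\infty)$. As $s\to0$, the ratio $\gamma_c(s)/s$ tends to the root $c_\star\approx0.274$ of $(1-c)^3=4c^2(1+c)$.*

#### 3.3.2 The cubic law

Let $\chi(x)=x\log(e/x)$ for $0<x\le1$, and $\chi(x)=1$ for $x\ge1$. Then

$$\frac n\rho\,\chi\Big(\frac k{\rho^2n}\Big)=\begin{cases}\rho^{-3}\,k\log(e\rho^2n/k),&\rho^2\ge k/n,\\ n/\rho,&\rho^2\le k/n.\end{cases}$$

**Theorem 3** (Cubic law). *There are absolute constants $C,c_0>0$ with the following properties.*

1. *Fix any unit vectors $\mathbf x_0,\mathbf x_{\rm init}\in\mathbb R^n$ such that $\mathbf x_0$ is $k$-sparse and $\mathbf x_{\rm init}^{\mathsf T}\mathbf x_0=\rho>0$. Let $f=\|\cdot\|_1$ and $\frac12\le\lambda\sqrt k/\rho\le\frac34$. If $m\ge C\frac n\rho\chi\big(\frac k{\rho^2n}\big)$, then $\mathbf x_0$ is the unique solution of (1) with probability at least $1-Ce^{-c_0\rho m}$.*

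2. *In the setting of Section 2.1, $\alpha^\star\le C\chi(s/\rho^2)/\rho$. If, for some $\beta\in(0,1]$,*
$$\mathbb P\big\{X=0,\ \min(\mu_+,\mu_-)\ge\beta\sqrt s\big\}\ge\beta,\tag{11}$$
*then also $\alpha^\star\ge c_0\beta^4\chi(s/\rho^2)/\rho$.*

Condition (11) says that, on a constant fraction of the zero entries, the anchor rules out neither sign. For example, take $X$ as in (9) with $s\le1/2$, and let $U$ reveal $X$ with probability $\rho^2\le1/2$ and erase it otherwise. Then (11) holds with an absolute constant $\beta$, so the cubic law is tight throughout this range of $(s,\rho)$.

**Corollary 2.** *In model (9), fix $c>0$ and let $\gamma=cs$ with $s\to0$. Then*

$$\alpha^\star=s^{\max\{-1/2,\ 1-3/(2c)\}+o(1)}.$$

*In contrast, for small $s$ and every $\lambda\ge0$, program (1) with $\mathbf x_{\rm init}=\mathbf u$ and $f=\|\cdot\|_1$ fails to recover $\mathbf x_0$ exactly, with high probability, when $\alpha<c's^{-1/2}$. Here $c'>0$ depends only on $c$.*

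For $c>3/2$, the optimal program thus needs a vanishing fraction of $n$ measurements. The tuned $\ell_1$ program with the raw anchor needs a diverging multiple of $n$.

## 4 Conclusion and Future Directions

We have determined the best phase transition that a convex objective can achieve on the PhaseMax polytope, and an objective that achieves it. Structure can lower the threshold only through atoms of the posterior. For Bernoulli–Gaussian signals it does so only when the anchor is strong enough.

Except for Theorem 3(1), the results concern real signals with independent entries of known law, in the proportional regime. They do not constrain lifted or non-convex methods, or objectives that depend on $\mathbf A$. Group-sparse, low-rank and complex signals are natural next cases. For those, we expect cyclic monotonicity to replace the monotonicity in Definition 1.

## 5 Appendix

Throughout, $\mathbf e=\mathbf x_0/\|\mathbf x_0\|$ and $\mathbf P^\perp=\mathbf I-\mathbf{ee}^{\mathsf T}$. The matrix $\mathbf G\in\mathbb R^{m\times n}$ and the vectors $\mathbf q,\mathbf g\in\mathbb R^m$, $\mathbf h\in\mathbb R^n$ are standard Gaussian, independent of each other and of $(\mathbf x_0,\mathbf u)$.

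For $\Delta\in\mathcal H$, let $[\Delta]\in\mathbb R^n$ have entries $\Delta(x_{0,j},u_j,h_j)$. By the law of large numbers, $[\Delta_1]^{\mathsf T}[\Delta_2]/n\to\langle\Delta_1,\Delta_2\rangle$ in probability.

### 5.1 Gaussian comparison

**Lemma 2** (CGMT [5]). *Let $\mathcal X,\mathcal V$ be compact, let $F$ be continuous, and put*

$$\Phi=\min_{\mathbf x\in\mathcal X}\max_{\mathbf v\in\mathcal V}\ \mathbf v^{\mathsf T}\mathbf{GP}^\perp\mathbf x+F(\mathbf x,\mathbf v),$$

$$\tilde\Phi=\min_{\mathbf x\in\mathcal X}\max_{\mathbf v\in\mathcal V}\ \|\mathbf P^\perp\mathbf x\|\,\mathbf g^{\mathsf T}\mathbf v-\|\mathbf v\|\,\mathbf h^{\mathsf T}\mathbf P^\perp\mathbf x+F(\mathbf x,\mathbf v).$$

*Then $\mathbb P(\Phi<z)\le2\mathbb P(\tilde\Phi\le z)$ for every $z$. If both sets are convex and $F$ is convex-concave, then also $\mathbb P(\Phi>z)\le2\mathbb P(\tilde\Phi\ge z)$.*

The statement in [5] has $\mathbf I$ in place of $\mathbf P^\perp$. A change of variables extends it to the invertible matrix $\mathbf P^\perp+\eta\,\mathbf{ee}^{\mathsf T}$, and letting $\eta\downarrow0$ gives the form above. We apply the lemma conditionally on $(\mathbf x_0,\mathbf u,\mathbf q)$ and let $z\downarrow0$.

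For a unit vector $\mathbf d$, write $\mathbf d=-a\mathbf e+\mathbf w$ with $\mathbf w\perp\mathbf e$, and set $r=\|\mathbf w\|$ and $(a,r)=(\cos\theta,\sin\theta)$.

**Lemma 3** (Success). *Let $\mathcal D$ be a compact set of unit vectors, determined by $(\mathbf x_0,\mathbf u)$. Suppose it contains the direction of $\mathbf x-\mathbf x_0$ whenever $\mathbf x\ne\mathbf x_0$ and $L(\mathbf x)\le L(\mathbf x_0)$. Then the probability that $\mathbf x_0$ is not the unique solution of (2) is at most*

$$2\,\mathbb P\big\{\exists\,\mathbf d\in\mathcal D:\ \|(r\mathbf g-a|\mathbf q|)_+\|\le(\mathbf h^{\mathsf T}\mathbf w)_+\big\}.$$

*Proof.* Multiply row $i$ of $\mathbf A$ by the sign of $(\mathbf{Ax}_0)_i$. The resulting matrix $\tilde{\mathbf A}$ has the law of $|\mathbf q|\mathbf e^{\mathsf T}+\mathbf{GP}^\perp$, and every feasible $\mathbf x$ satisfies $\tilde{\mathbf A}(\mathbf x-\mathbf x_0)\le0$. Failure therefore implies

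$$\Phi:=\min_{\mathbf d\in\mathcal D}\ \max_{\mathbf v\ge0,\ \|\mathbf v\|\le1}\mathbf v^{\mathsf T}\tilde{\mathbf A}\mathbf d\le0.$$

Outside the event in the statement, choosing $\mathbf v$ to be the unit vector along $(r\mathbf g-a|\mathbf q|)_+$ shows that $\tilde\Phi>0$. Apply Lemma 2. ∎

**Lemma 4** (Failure). *Let $\Delta\in\mathcal H$ satisfy $a>0$ and $b>\sqrt\alpha\,\psi(a,r)$. For every small enough $t>0$ there is $\epsilon\in(0,1/4)$ with the following property. Let $\mathcal C$ be a closed convex set determined by $(\mathbf x_0,\mathbf u)$, with $\operatorname{dist}(\mathbf x_0+t[\Delta],\mathcal C)\le2\epsilon\sqrt n$ with high probability. Then with high probability $\mathcal C$ contains a feasible point at distance more than $\epsilon\sqrt n$ from $\mathbf x_0$.*

*Proof.* Define

$$\Xi(\mathbf x)=\Big\|\Big(\big|(\mathbf e^{\mathsf T}\mathbf x)\mathbf q+\|\mathbf P^\perp\mathbf x\|\mathbf g\big|-\|\mathbf x_0\|\,|\mathbf q|\Big)_+\Big\|-\mathbf h^{\mathsf T}\mathbf P^\perp\mathbf x.$$

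By the law of large numbers, $\Xi(\mathbf x_0+t[\Delta])/n$ converges to

$$\sqrt\alpha\,\big\|\big(|(1-ta)Z_2+trZ_1|-|Z_2|\big)_+\big\|_{L^2}-tb.$$

By dominated convergence this equals $t(\sqrt\alpha\,\psi(a,r)-b)+o(t)$, which is negative for small $t$. Fix such a $t$, and let

$$\mathcal C'=\mathcal C\cap\big\{\mathbf x:\ \mathbf e^{\mathsf T}\mathbf x\le(1-ta/2)\|\mathbf x_0\|,\ \ \|\mathbf x\|\le(2+t\|\Delta\|)\sqrt n\big\}.$$

The function $\Xi$ is Lipschitz with constant $\|\mathbf q\|+\|\mathbf g\|+\|\mathbf h\|=(2\sqrt\alpha+1+o(1))\sqrt n$. Choose $\epsilon<ta/8$ small enough, independently of $\mathcal C$. Then with high probability the projection of $\mathbf x_0+t[\Delta]$ onto $\mathcal C$ lies in $\mathcal C'$ and has $\Xi<0$. Also, with high probability every point of $\mathcal C'$ is farther than $\epsilon\sqrt n$ from $\mathbf x_0$.

Write $\mathbf A=\mathbf{qe}^{\mathsf T}+\mathbf{GP}^\perp$, so that $\mathbf y=\|\mathbf x_0\||\mathbf q|$. The set $\mathcal C'$ contains a feasible point exactly when

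$$\Phi:=\min_{\mathbf x\in\mathcal C'}\max_{\|\mathbf v\|\le1}\ \mathbf v^{\mathsf T}\mathbf{Ax}-|\mathbf v|^{\mathsf T}\mathbf y\le0.$$

This problem is convex-concave, and its auxiliary objective is at most $\|\mathbf v\|\,\Xi(\mathbf x)$. Thus $\tilde\Phi\le0$ with high probability, and Lemma 2 gives the claim. ∎

### 5.2 Proof of Lemma 1

Call an event $S$, determined by $(U,X,H,X',H')$, a *swap event of range $R$* if it is invariant under exchanging $(X,H)$ with $(X',H')$ and $|X-X'|\le R$ on $S$. Put

$$D_S=\tfrac12\,\mathbb E\big[(X'-X)\mathbf 1_S\mid X,U,H\big].$$

**Lemma 5.** *$\mathcal K$ is the polar of the set of all $D_S$. Hence $\mathcal K$ is a closed convex cone, and $\mathcal T$ is the closed convex cone generated by the $D_S$.*

*Proof.* By symmetry,

$$\langle Y,D_S\rangle=-\tfrac14\,\mathbb E[(Y-Y')(X-X')\mathbf 1_S].$$

This is nonpositive when $Y\in\mathcal K$. When $Y\notin\mathcal K$, it is positive for $S=\{(Y-Y')(X-X')<0,\ |X-X'|\le R\}$ with $R$ large. The last assertion is the bipolar theorem. ∎

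*Part (i).* Given $Y\in\mathcal K$, let $\zeta(t,u)\in[-\infty,\infty]$ be the essential supremum of $Y$ on $\{X\le t\}$ under $\mathbb P(\cdot\mid U=u)$. It is nondecreasing in $t$. It is Borel, because $\zeta(t,u)>z$ exactly when $\mathbb P(Y>z,X\le t\mid U=u)>0$. The definition of $\mathcal K$, applied first at rational $t$, gives almost surely

$$\zeta(t,U)\le Y\ \text{ for all }t<X,\qquad\zeta(t,U)\ge Y\ \text{ for all }t>X.\tag{12}$$

Set $\ell(x;u)=\int_{M(u)}^x\zeta(t,u)\,dt$. For almost every $u$, both $\{X\le M\}$ and $\{X\ge M\}$ have positive conditional probability. Hence $\zeta$ is bounded below to the right of $M(u)$ and bounded above to its left. So $\ell>-\infty$, and $\ell$ is convex and lower semicontinuous. On the exceptional null set of $u$, put $\ell=0$. By (12), $\ell(X;U)$ is finite and $\ell(x;U)-\ell(X;U)\ge Y(x-X)$ for all $x$.

*Part (ii).* Let $\Delta\in\mathcal T$. Every bounded function of $U$ belongs to $\mathcal K$, so $\mathbb E[\Delta\mid U]=0$. The cone $\mathcal K$ also contains

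$$\mathbf 1_{U\in B}\big(\mathbf 1_{X>t(U)}+\mathbf 1_{X=t(U),\,\Delta>0}\big)$$

for every Borel set $B$ and Borel function $t$. This gives (3) at $t=t(U)$. Take for $t(U)$ the rational constants and the conditional quantiles of rational order, which include all atoms. The remaining values of $t$ follow by taking limits from the right.

Conversely, let $\Delta$ satisfy the conditions and let $Y\in\mathcal K$. By (12), given $U$, each event $\{Y>z\}$ lies between $\{X>t\}$ and $\{X\ge t\}$ for some $t\in[-\infty,\infty]$. Hence $\mathbb E[\Delta\mathbf 1_{Y>z}\mid U]\le0$. Since $Y=\int(\mathbf 1_{Y>z}-\mathbf 1_{z<0})\,dz$, it follows that $\langle Y,\Delta\rangle\le0$. ∎

### 5.3 Proof of Theorem 1

#### 5.3.1 The scalar equation

Since $\rho<1$, we have $\mathbb P(X\ne X')>0$. Therefore $H-\kappa X\notin\mathcal K$ and $\Delta_\kappa\ne0$ for every $\kappa\ge0$. It follows that $\kappa\theta(\Delta_\kappa)-r(\Delta_\kappa)$ is continuous in $\kappa$ and negative at $\kappa=0$.

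The decomposition $-X=(M-X)+(-M)$ is orthogonal, with summands in $\mathcal T$ and $\mathcal K$. By Moreau's decomposition, $\Delta_\kappa/\kappa\to M-X$ as $\kappa\to\infty$. Hence

$$\theta(\Delta_\kappa)-r(\Delta_\kappa)/\kappa\ \longrightarrow\ \arcsin\rho-\rho\sqrt{1-\rho^2}>0,$$

and a solution $\kappa$ exists. Fix one, and mark the quantities attached to $\Delta_\kappa$ with an asterisk. Note that

$$\kappa-a_*=\|\Delta_\kappa\|\Big(\frac{\sin\theta_*}{\theta_*}-\cos\theta_*\Big)>0.$$

The projection satisfies $\|\Delta_\kappa\|^2=\langle H-\kappa X,\Delta_\kappa\rangle=b_*+\kappa a_*$. Together with (4) and $r_*=\kappa\theta_*$, this yields $\pi\psi_*^2=\theta_*b_*$. Setting $\bar\alpha=\pi b_*/\theta_*$, we obtain

$$\sqrt{\bar\alpha}=\pi\psi_*/\theta_*=b_*/\psi_*.$$

For $V=rZ_1-a|Z_2|$, integration in polar coordinates gives

$$\mathbb E[Z_1V_+]=r\theta/\pi,\qquad\mathbb E[|Z_2|V_+]=(r-a\theta)/\pi,$$

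which also proves (4). Consequently, for all $a\in\mathbb R$ and $r\ge0$,

$$rr_*-a(\kappa-a_*)=\frac\pi{\theta_*}\mathbb E[V(V_*)_+]\le\frac\pi{\theta_*}\mathbb E[V_+(V_*)_+]\le\sqrt{\bar\alpha}\,\psi(a,r).\tag{13}$$

For $\Delta\in\mathcal T$ we have $\langle H-\kappa X-\Delta_\kappa,\Delta\rangle\le0$, and so

$$b\le\langle\Delta_\kappa+a_*X,\ \Delta+aX\rangle-a(\kappa-a_*)\le rr_*-a(\kappa-a_*)\le\sqrt{\bar\alpha}\,\psi(a,r).\tag{14}$$

Equality holds at $\Delta_\kappa$, so $\alpha^\star=\bar\alpha$.

Equality in the two Cauchy–Schwarz steps forces $\Delta+aX$ to be a positive multiple of $\Delta_\kappa+a_*X$, and $(a,r)$ to be a positive multiple of $(a_*,r_*)$. Thus **the maximizers of (5) are exactly the positive multiples of $\Delta_\kappa$**. Two solutions of the scalar equation therefore give proportional projections, with the same $\theta$ and the same $b=\alpha^\star\theta/\pi$. The projections are then equal, and so are the two values of $\kappa=r/\theta$.

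#### 5.3.2 Recovery above the threshold

Let $Y=H-\kappa X-\Delta_\kappa$. Let $\mathcal D$ consist of the unit vectors having nonpositive inner product with every element of $\partial L(\mathbf x_0)$. This set satisfies the hypothesis of Lemma 3.

As in [11], we bound it using a subgradient that depends on $\mathbf h$. Almost surely $[Y]\in\partial L(\mathbf x_0)$, so each $\mathbf d=-a\mathbf e+\mathbf w\in\mathcal D$ satisfies

$$[Y]^{\mathsf T}\mathbf w\le a\,[Y]^{\mathsf T}\mathbf e.$$

We have $[Y]^{\mathsf T}\mathbf w=\mathbf h^{\mathsf T}\mathbf w-[\Delta_\kappa]^{\mathsf T}\mathbf w$. Moreover $[Y]^{\mathsf T}\mathbf e/\sqrt n\to-(\kappa-a_*)$ and $\|\mathbf P^\perp[\Delta_\kappa]\|/\sqrt n\to r_*$. Using (13), we get, uniformly on $\mathcal D$,

$$\mathbf h^{\mathsf T}\mathbf w/\sqrt n\le\sqrt{\alpha^\star}\,\psi(a,r)+o_P(1),\qquad a(\kappa-a_*)\le r\|Y\|+o_P(1).$$

The second inequality keeps $(a,r)$ away from $(1,0)$, the only zero of $\psi$ on the unit half-circle. So with high probability $\psi$ is bounded below on $\mathcal D$ by a positive constant.

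Finally, $\|(r\mathbf g-a|\mathbf q|)_+\|/\sqrt n\to\sqrt\alpha\,\psi(a,r)$ uniformly on the half-circle, by the law of large numbers and Lipschitz continuity. Since $\alpha>\alpha^\star$, Lemma 3 proves part 1.

#### 5.3.3 Failure below the threshold

The following lemma is the main step.

**Lemma 6.** *Let $F$ be any convex function determined by $\mathbf u$, and let $S$ be a swap event of range $R$. Then, for every $n$,*

$$\mathbb E\operatorname{dist}\big(\mathbf x_0+[D_S],\ \{F\le F(\mathbf x_0)\}\big)\le R.$$

*Proof.* Draw a conditionally independent copy $(\mathbf x',\mathbf h')$ of $(\mathbf x_0,\mathbf h)$ given $\mathbf u$. Let $S_j$ be the event $S$ at coordinate $j$, and set

$$z_j=x_{0,j}+\tfrac12(x'_j-x_{0,j})\mathbf 1_{S_j}.$$

At each coordinate where $S_j$ holds, exchange the two samples according to an independent fair coin. This preserves the joint law and does not change $\mathbf z$. Conditionally on everything except the coins, $F$ and $\mathbf z$ are fixed, and $\mathbf x_0-\mathbf z$ has independent centered entries bounded by $R/2$.

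For $\tau>0$, consider

$$E_\tau=\big\{\mathbf x:\ \operatorname{dist}(\mathbf z,\{F\le F(\mathbf x)\})>\tau\big\}.$$

This set is a union of nested sublevel sets of $F$, so it is convex. It misses the ball of radius $\tau$ about $\mathbf z$, because $\mathbf x\in\{F\le F(\mathbf x)\}$. Hence it lies in a half-space $\{\mathbf x:\mathbf v^{\mathsf T}(\mathbf x-\mathbf z)\ge\tau\}$ with $\|\mathbf v\|=1$.

Chebyshev's inequality gives $\mathbb P(\mathbf x_0\in E_\tau)\le\min\{1,R^2/(4\tau^2)\}$. Integrating over $\tau$,

$$\mathbb E\operatorname{dist}\big(\mathbf z,\{F\le F(\mathbf x_0)\}\big)\le R.$$

Since $\mathbb E[\mathbf z\mid\mathbf x_0,\mathbf u,\mathbf h]=\mathbf x_0+[D_S]$, Jensen's inequality completes the proof. ∎

Let $\alpha<\alpha^\star$, and choose $\Delta\in\mathcal T$ with $b>\sqrt\alpha\,\psi(a,r)$. After adding a small multiple of $M-X$, we have $a>0$. By Lemma 5 and continuity, we may take $\Delta=\sum_ic_iD_{S_i}$ to be a finite sum with $c_i\ge0$ and ranges at most $R$. Take $t$ and $\epsilon$ from Lemma 4, with $t\sum_ic_i\le1$. None of these choices depends on the objective.

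Now let $L=L_n$ be any admissible sequence, and put

$$F(\mathbf x)=\min_{\|\mathbf x'-\mathbf x\|\le\epsilon\sqrt n}L(\mathbf x';\mathbf u),\qquad\mathcal C=\{\mathbf x:L(\mathbf x;\mathbf u)\le F(\mathbf x_0)\}.$$

The function $F$ is convex. The point $\mathbf x_0+t[\Delta]$ is a convex combination of $\mathbf x_0$ and the points $\mathbf x_0+[D_{S_i}]$. By Lemma 6, its expected distance to $\{F\le F(\mathbf x_0)\}$ is at most $R$. Every point of that set is within $\epsilon\sqrt n$ of $\mathcal C$.

Lemma 4 therefore applies. With high probability, $\mathcal C$ contains a feasible point $\tilde{\mathbf x}$ outside the ball $\mathcal B$ of radius $\epsilon\sqrt n$ about $\mathbf x_0$.

If $\emptyset\ne\mathcal S_L\subset\mathcal B$, then $F(\mathbf x_0)$ is at most the optimal value of (2). This would make $\tilde{\mathbf x}$ a solution, a contradiction. So this event has vanishing probability. Applying the same argument to $L(-\mathbf x;\mathbf u)$ excludes $\emptyset\ne\mathcal S_L\subset-\mathcal B$.

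The two balls are disjoint with high probability, and $\mathcal S_L$ is convex, so it can lie in their union only by lying in one of them. Since the sequence $L_n$ was arbitrary, part 2 follows. ∎

### 5.4 Proof of Theorem 2

The subspace $\mathcal T_0=\{\Delta:\mathbb E[\Delta\mid U]=0\}$ contains $\mathcal T$. The projection of $H-\kappa_0X$ onto it is

$$\Delta^0=H-\kappa_0(X-M).$$

By (6), this element has

$$b=1,\qquad a=\kappa_0(1-\rho^2),\qquad r^2=1+\kappa_0^2\rho^2(1-\rho^2)=\kappa_0^2\theta_0^2.$$

Hence its angle is $\theta_0$, and $\kappa_0$ solves the scalar equation for $\mathcal T_0$. The argument leading to (14) applies unchanged to $\mathcal T_0$. The supremum of $b_+^2/\psi^2$ over $\mathcal T_0$ is therefore $\pi/\theta_0$, attained only at positive multiples of $\Delta^0$.

The supremum over $\mathcal T$ is also attained. So $\alpha^\star\le\pi/\theta_0$, with equality exactly when $\Delta^0\in\mathcal T$.

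For $\Delta^0$, condition (3) is (7). It holds automatically when $t$ is not an atom, because $\mathbb E[(X-M)\mathbf 1_{X>t}\mid U]\ge0$. ∎

### 5.5 Proofs of Proposition 1 and Corollary 1

*Proof of Proposition 1.* Condition on $U$. Each equation in (8) has a unique root, since its left side decreases and its right side is affine and increasing. Using $G(-z)=G(z)+z$ and $M=\mu_+-\mu_-$, we find

$$J:=p_0G(-\kappa M)+\kappa Mp_+-\kappa\mu_+=p_0G(\kappa M)-\kappa Mp_--\kappa\mu_-.\tag{15}$$

So, before any reset, $t_++\kappa M$ and $t_--\kappa M$ both have the sign of $J$, and so does $t_++t_-$. Put $\Delta=H-\kappa X-Y$.

Suppose $J\le0$. Then $Y=-\kappa M$, and $\Delta$ is centered and orthogonal to $Y$. Condition (3) reads $J\le0$ at $t=0$ and is automatic elsewhere.

Suppose $J>0$. By (8),

$$\mathbb E[\Delta\mathbf 1_{X>0}+\Delta_+\mathbf 1_{X=0}\mid U]=0=\mathbb E[\Delta\mathbf 1_{X<0}-\Delta_-\mathbf 1_{X=0}\mid U].$$

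These identities give $\mathbb E[\Delta\mid U]=0$, $\mathbb E[Y\Delta\mid U]=0$, and (3) at $t=0$.

For $t>0$, condition (3) says that $\mathbb E[(\kappa X+t_+)\mathbf 1_{X>t}\mid U]\ge0$. This expectation equals $p_0G(t_+)\ge0$ at $t=0$. It stays nonnegative for $t>0$ because $\kappa x+t_+$ is increasing in $x$. The case $t<0$ is symmetric.

In both cases, conditional orthogonality gives $\mathbb EY^2\le\|H-\kappa X\|^2$. Thus $Y\in\mathcal K$, $\Delta\in\mathcal T$ and $Y\perp\Delta$, which identifies $\Delta=\Delta_\kappa$. Finally $Y\in\partial\ell(X;U)$, and this is the only property of $\ell$ used in Section 5.3.2. ∎

*Proof of Corollary 1.* Put

$$\tau=(s+\gamma)^{-1/2},\qquad\nu=\sqrt\gamma\,\tau U,\qquad w_0=\frac{s^{3/2}\tau}{1-s},\qquad w=w_0e^{\nu^2/2},\qquad p=\frac w{1+w}.$$

The posterior is $(1-p)\delta_0+p\,\mathcal N(\tau\nu,\tau^2)$. Let $\sigma=\kappa_0\tau$. By symmetry and the second expression in (15), the condition of Theorem 2 becomes

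$$G(\sigma p\nu)\le\sigma w\,\big[G(\nu)+p\nu Q(\nu)\big]\qquad\text{for all }\nu\ge0.\tag{16}$$

Here continuity lets us replace "almost all" by "all". At $\nu=0$, (16) says $\sigma w_0\ge1$, which is (10).

For the converse, the left side of (16) is nonincreasing in $\sigma$ and the right side is increasing. So it suffices to treat $\sigma=1/w_0$. Then (16) reads

$$G(z)\le\varphi(0)-zQ(\nu),\qquad z=(1-p)\,\nu e^{\nu^2/2}.$$

Regard this as an inequality in $z\in[0,\nu e^{\nu^2/2}]$. It is an equality at the left endpoint. At the right endpoint it says $G(\nu e^{\nu^2/2})\le e^{\nu^2/2}G(\nu)$, which holds because $G$ is positive and decreasing. Convexity of $G$ gives it on the whole interval. This proves the criterion (10).

As $\gamma$ increases from $0$ to $\infty$, $\rho$ increases continuously from $0$ to $1$. By (6), $\kappa_0$ then decreases continuously from $\infty$ to $2/\pi$. This gives $\gamma_c(s)$.

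For $\gamma=cs$, conditioning on $X\ne0$ in $\rho^2=\mathbb E[XM]$ yields

$$\rho^2=\frac1{1+c}\,\mathbb E_{\nu\sim\mathcal N(0,c)}\big[\nu^2p(\nu)\big],\qquad w_0=\frac s{(1-s)\sqrt{1+c}}.\tag{17}$$

For fixed $c<1$, dominated convergence gives $\rho^2/s\to c(1-c^2)^{-3/2}$, and (6) gives $\kappa_0^{-2}\sim2\rho^2$. The fourth power of the ratio of the two sides of (10) therefore tends to

$$\frac{(1-c)^3}{4c^2(1+c)}.$$

This is strictly decreasing on $(0,1)$ and equals one at $c_\star$. ∎

### 5.6 Proofs of Theorem 3 and Corollary 2

In the proof of Theorem 3, $c_1,c_2,\dots$ and $C_1,C_2,\dots$ are positive absolute constants.

*Proof of Theorem 3, part 1.* Let $I$ be the support of $\mathbf x_0$. Apply Lemma 3 to the set $\mathcal D$ of unit vectors satisfying

$$\lambda\|\mathbf d_{I^c}\|_1\le\mathbf x_{\rm init}^{\mathsf T}\mathbf d+\lambda\|\mathbf d_I\|_1.$$

On this set,

$$0\le\lambda\|\mathbf d_{I^c}\|_1\le-\rho\cos\theta+\sin\theta+\tfrac34\rho\le2\theta-\tfrac14\rho.$$

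Hence $\theta\ge\rho/8$. Since $\mathbf w_{I^c}=\mathbf d_{I^c}$ and $\|\mathbf w\|\le\theta$, we also get $\|\mathbf w\|_1\le5\theta\sqrt k/\rho$. For every $t\ge0$, it follows that

$$\mathbf h^{\mathsf T}\mathbf w\le\theta\,\Omega,\qquad\Omega:=5t\sqrt k/\rho+\|(|\mathbf h|-t)_+\|.$$

Put $x=k/(\rho^2n)$ and $t^2=2(\log(1/x))_+$. Since $\mathbb E(|H|-t)_+^2\le e^{-t^2/2}$, we have $\mathbb E\Omega\le C_1\sqrt{n\chi(x)}$.

Next write $(g_i,|q_i|)=R_i(\cos\omega_i,\sin\omega_i)$, where $\omega_i$ is uniform on $(0,\pi)$ and independent of $R_i$. Then

$$rg_i-a|q_i|=R_i\sin(\theta-\omega_i).$$

The interval $[\theta/8,\theta/2]$ contains a dyadic interval $\Gamma_j=[2^{-j-1}\pi,2^{-j}\pi]$ of length at least $\theta/8$. For $\omega\in\Gamma_j$ we have $\sin(\theta-\omega)\ge c_1\theta$.

By Chernoff's bound, at least $c_2m|\Gamma_j|$ indices satisfy $\omega_i\in\Gamma_j$ and $R_i\ge1$, except with probability $e^{-c_3m|\Gamma_j|}$. Sum this over the dyadic intervals of length at least $\rho/64$. With probability at least $1-C_2e^{-c_4\rho m}$,

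$$\|(r\mathbf g-a|\mathbf q|)_+\|\ge c_5\,\theta\sqrt{\rho m}\qquad\text{for all }\theta\in[\rho/8,\pi].$$

If $C$ is large enough, then $\mathbb E\Omega\le\frac12c_5\sqrt{\rho m}$. Since $\Omega$ is a $1$-Lipschitz function of $\mathbf h$, Gaussian concentration gives $\Omega<c_5\sqrt{\rho m}$ except with probability $e^{-c_5^2\rho m/8}$. Lemma 3 proves part 1.

*Part 2.* Apply part 1 conditionally on $(\mathbf x_0,\mathbf u)$, with the normalized denoised anchor and $\lambda=5\rho/(8\sqrt{sn})$. This objective is admissible, the scale of $\mathbf x_0$ is irrelevant, and $\lambda$ lies in the required range with high probability. Theorem 1(2) then gives the upper bound on $\alpha^\star$.

For the lower bound, let $E$ be the event in (11). Put $x=\min(1,s/\rho^2)$, and choose $z\ge0$ with $\mathbb P(|H|>z)=x$. Set

$$\Delta=M-X+\xi,\qquad\xi=\frac{2\beta\rho}{\sqrt x}\,\mathbf 1_E\,\operatorname{sign}(H)\,\mathbf 1_{|H|>z}.$$

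The variable $\xi$ vanishes off $\{X=0\}$ and is centered given $(X,U)$. So $\mathbb E[\Delta\mid U]=0$, and (3) holds for $t\ne0$ because $M-X\in\mathcal T$. At $t=0$, the left side of (3) is at most

$$p_+M-\mu_++p_0M_++\mathbb E[\xi_+\mid U]\le-\min(\mu_+,\mu_-)+\mathbb E[\xi_+\mid U]\le0.$$

The last step holds because $\mathbb E[\xi_+\mid U]\le\beta\rho\sqrt x\le\beta\sqrt s$, and $\xi=0$ unless $\min(\mu_+,\mu_-)\ge\beta\sqrt s$. Thus $\Delta\in\mathcal T$.

This direction has $a=1-\rho^2$ and $r^2=\rho^2(1-\rho^2)+\|\xi\|^2\le5\rho^2$. Moreover,

$$b=2\beta\rho\sqrt x\;\mathbb P(E)\;\mathbb E\big[|H|\ \big|\ |H|>z\big]\ge c_6\,\beta^2\rho\sqrt{\chi(x)}.$$

If $\rho^2\le1/2$, then $\theta\le r/a\le2\sqrt5\rho$. Otherwise $\theta\le\pi/2\le2\sqrt5\rho$. Since $a\theta\le r$, formula (4) gives

$$\psi^2\le r^2\theta/\pi\le C_3\rho^3.$$

Substituting in (5) proves the lower bound. ∎

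*Proof of Corollary 2.* Use the notation of Section 5.5. When $|U|\le1$,

$$\mu_\pm\ge p\tau G(1)\ge\frac{G(1)\sqrt s}{1+c}.$$

So (11) holds for $s\le1/2$, with $\beta$ depending only on $c$.

Up to constants depending on $c$, $p(\nu)$ equals $\min(1,se^{\nu^2/2})$. Splitting the integral (17) at $\nu^2=2\log(1/s)$ gives $\rho^2=s^{\min(1,1/c)+o(1)}$. Theorem 3 now yields the formula for $\alpha^\star$.

For the comparison, let $L=-\mathbf u^{\mathsf T}\mathbf x+\lambda\|\mathbf x\|_1$ and $\Lambda=\sqrt{\pi c/2}$. With high probability $L(-\mathbf x_0)>L(\mathbf x_0)$, so only $\mathbf x_0$ needs to be excluded.

If $\lambda>\Lambda$, then $L(\mathbf x_0)/n\to-\sqrt{cs}+\lambda\sqrt{2s/\pi}>0$. The origin is then a better feasible point.

If $\lambda\le\Lambda$, take

$$\Delta=-X+B\sqrt s\,\mathbf 1_{U>\Lambda+1,\ H>0},\qquad B=\frac{4\sqrt c}{Q(\Lambda+1)}.$$

We have $\mathbb P(U>\Lambda+1)\ge Q(\Lambda+1)$. For $0<t\le1$, the triangle inequality therefore gives

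$$\frac{L(\mathbf x_0+t[\Delta])-L(\mathbf x_0)}n\le t\big(\sqrt{cs}-2\sqrt{cs}\big)+o_P(1).$$

For small $s$, this direction has $a\ge1/2$, $r\le B\sqrt s$ and $b\ge4\varphi(0)\sqrt{cs}$. Since $\psi^2\le r^3/(\pi a)$, we get $b^2/\psi^2\ge c's^{-1/2}$.

When $\alpha<c's^{-1/2}$, Lemma 4 with $\mathcal C=\{L\le L(\mathbf x_0)-1\}$ produces, with high probability, a feasible point with a smaller objective value than $\mathbf x_0$. ∎
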